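# Beyond Safety Alone: Minimax-Optimal Budget Tracking for Stochastic Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Budget-conditioned reachability enforces an expected-cost constraint by tracking a budget and masking actions, without consulting the reward. Under stochastic dynamics, its guarantee covers safety but not return. *First*, we give a reward-independent budget update that keeps the same action mask and the same safety guarantees. *Second*, we prove that it loses at most $O(\min\{\tau\sqrt n,\sqrt{\tau H}\})$ against the constrained optimum. Here $n$ is the number of states, $H$ is the effective horizon, and $\tau\le H$ is a mixing parameter. The bound holds for every reward in $[0,1]$, every nonnegative cost and every feasible threshold, with no Slater margin. *Finally*, we prove a matching lower bound for all safe reward-independent action masks. In every finite unichain model our loss stays bounded as $H\to\infty$, whereas the existing update can lose $\sqrt H/8$ with two states.

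## 1 Introduction

In a constrained Markov decision process (CMDP), an agent maximizes return while keeping its expected cumulative cost below a threshold (Altman 1999). Brahmanage and Kumar (2026) separate these two tasks. They add a budget to the state and forbid every action whose least possible cost-to-go exceeds it. Any unconstrained learner can then optimize over the remaining actions. Their main theorem shows that, under *soft budget-tracking*, every such policy is safe. They note that the restriction may exclude feasible policies in stochastic environments, and they assess the resulting loss only experimentally. We determine, up to an absolute constant, the smallest worst-case loss that this kind of separation allows.

**Approach overview.** Soft budget-tracking divides the budget among successor states as though the agent will minimize cost from then on. An agent with other goals sees its margin fluctuate at every step. Our update keeps a *record* of the last action played at each state, and uses the cheapest policy consistent with that record. While the agent follows a deterministic stationary policy, the record changes at most $n$ times. Each interval between changes adds only bounded variance to the margin, however long it lasts.

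**Related work.** The closest result is the stochastic safety theorem of Brahmanage and Kumar (2026), recalled in Section 2.2. ProSh (Hamel-De le Court, Ohlmann and Belardinelli 2025) uses a similar critic-based update and proves optimality for deterministic dynamics.

Another line of work makes future budgets part of the action (Boutilier and Lu 2016; Carrara et al. 2019). In particular, Hamel-De le Court, Belardinelli and Goodall (2025) obtain exact optimality by letting the agent choose a real budget for every successor state. We keep the original action set. Our lower bound does not cover enlarged action sets, or shields that read the agent's action probabilities.

Heck et al. (2026) prove that a probabilistic shield cannot in general be both safe and maximally permissive. They also build safe shields incrementally from observed choices. Our results quantify this kind of obstruction in terms of reward, and our lower bound uses a worst-case continuation cost like their value of a shield. The example in Section 3.1 is a discounted form of the familiar square-root relaxation gap in the multi-secretary problem (see Arlotto and Gurvich 2019).

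**Contributions.**

- We introduce **recorded budget-tracking**. It retains all three safety properties of soft budget-tracking and adds a return guarantee (Theorem 3.4).
- The guarantee needs only feasibility. It does not depend on the number of actions, the cost scale or the size of a Lagrange multiplier.
- We show that its joint dependence on $n$, $\tau$ and $H$ is optimal, even among randomized masks with unlimited memory (Theorem 4.2).

## 2 Preliminaries

### 2.1 Constrained Markov Decision Process

A CMDP is a tuple $\langle S,A,T,r,c,\gamma,\mu_0,\delta_{\rm init}\rangle$. We take $S$ and $A$ finite, $r(s,a)\in[0,1]$, $c(s,a)\ge0$ and $\gamma\in(0,1)$. Put $n=|S|$ and $H=1/(1-\gamma)$.

Let $V_R^\pi$ and $V_C^\pi$ be the discounted reward and cost values of a policy $\pi$. Writing $\mu V=\mathbb E_{s\sim\mu}V(s)$, let $J_R(\pi)=\mu_0V_R^\pi$ and $J_C(\pi)=\mu_0V_C^\pi$. The benchmark is
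$$\mathrm{OPT}=\sup\{J_R(\pi):J_C(\pi)\le\delta_{\rm init}\},$$
where $\pi$ may be randomized and history-dependent.

We call deterministic stationary policies *pure*, and write $P_\pi$ for their transition matrices. We use standard discounted dynamic programming (Puterman 1994, Chapter 6). In particular, an MDP with countably many states, finite action sets and bounded rewards has a pure policy that is optimal from every state.

### 2.2 Persistent Safety and Soft Budget-Tracking

Let $V_C^*$ and $Q_C^*$ be the minimum-cost value functions. The CMDP is feasible when
$$\delta_{\rm init}\ge\mu_0V_C^*.\tag{1}$$
The admissible actions at state $s$ with budget $\delta$ are
$$A_P(s,\delta)=\{a:Q_C^*(s,a)\le\delta\}.$$
This set is nonempty exactly on $\bar S_P=\{(s,\delta):V_C^*(s)\le\delta\}$. Given a budget update, $\Pi_P$ denotes the policies that play only admissible actions.

Soft budget-tracking uses
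$$\delta_0=V_C^*(s_0)+\delta_{\rm init}-\mu_0V_C^*,\tag{2}$$
$$\delta'=V_C^*(s')+\frac{\delta-Q_C^*(s,a)}{\gamma}.\tag{3}$$
Under (1), Brahmanage and Kumar prove three properties of every $\pi\in\Pi_P$. It stays in $\bar S_P$, its expected cost from $(s,\delta)\in\bar S_P$ is at most $\delta$, and $J_C(\pi)\le\delta_{\rm init}$.

### 2.3 The Mixing Parameter

Let $\operatorname{sp}(u)=\max u-\min u$. Define $\tau$ as the least number $\tau\ge1$ such that
$$\operatorname{sp}\big((I-\gamma P_\pi)^{-1}u\big)\le\tau\operatorname{sp}(u)\quad\text{for all pure }\pi\text{ and all }u:S\to\mathbb R.\tag{4}$$
Always $\tau\le H$, so (4) imposes no assumption. If every pure policy has total-variation mixing time at most $t_{\rm mix}$, at threshold $1/4$, then $\tau\le2t_{\rm mix}$. If every pure policy is unichain, then $\tau$ stays bounded as $\gamma\to1$.

## 3 Recorded Budget-Tracking

### 3.1 The Loss of Soft Budget-Tracking

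A horizon-independent guarantee requires changing update (3).

**Proposition 3.1.** *For every $\gamma$ there is a CMDP with $n=2$ and $\tau=1$ in which, under soft budget-tracking, every $\pi\in\Pi_P$ has $J_R(\pi)\le\mathrm{OPT}-\sqrt H/8$.*

*Proof.* Let $S=A=\{0,1\}$, with independent uniform states. Set $c(s,a)=a$, $r(s,a)=sa$ and $\delta_{\rm init}=H/2$. The policy $a=s$ attains $\mathrm{OPT}=H/2$.

Here $V_C^*=0$, so (3) forces $\sum_t\gamma^ta_t\le H/2$ on every trajectory. The return is therefore at most $\min\{X,H/2\}$, where $X=\sum_t\gamma^ts_t$.

For independent uniform signs $\epsilon_t$, we have $\mathbb E|\sum_t b_t\epsilon_t|\ge\|b\|_2/\sqrt2$ (Szarek 1976). The loss is thus at least
$$\tfrac12\mathbb E|X-H/2|\ge\frac1{4\sqrt{2(1-\gamma^2)}}\ge\frac{\sqrt H}8.\qquad\square$$

### 3.2 Record-Conditioned Cost Values

**Definition 3.2 (Record).** A *record* is a partial map $\sigma$ from $S$ to $A$. A policy *obeys* $\sigma$ if it plays $\sigma(s)$ whenever that action is defined. Let $V_\sigma$ be the minimum cost value over policies obeying $\sigma$, and put
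$$Q_\sigma(s,a)=c(s,a)+\gamma\,\mathbb E_{s'\sim T(\cdot\mid s,a)}V_\sigma(s').$$

We write $\sigma[s\mapsto a]$ for the record with its entry at $s$ set to $a$. We write $\sigma\subseteq\sigma'$ when $\sigma'$ extends $\sigma$, and view pure policies as total records. By definition,
$$V_\emptyset=V_C^*,\qquad \sigma\subseteq\sigma'\Rightarrow V_\sigma\le V_{\sigma'},\qquad Q_\sigma(s,\sigma(s))=V_\sigma(s).$$

### 3.3 The Budget Update

**Definition 3.3 (Recorded Budget-Tracking).** Start with the empty record and the budget (2). After action $a$ at $(s,\delta,\sigma)$ and a transition to $s'$, set
$$\sigma'=\begin{cases}\sigma[s\mapsto a]&\text{if }V_{\sigma[s\mapsto a]}(s)\le\delta,\\ \emptyset&\text{otherwise,}\end{cases}\qquad \delta'=V_{\sigma'}(s')+\frac{\delta-Q_{\sigma'}(s,a)}{\gamma}.\tag{5}$$
The admissible set remains $A_P(s,\delta)$. Policies may observe the record.

**Intuition.** The record predicts the agent's behavior but does not bind it. If the prediction becomes unaffordable, the record is erased and (5) becomes (3). With deterministic transitions, (5) is the direct update $\delta'=(\delta-c(s,a))/\gamma$, whatever the record.

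**Theorem 3.4 (Safety and Return under Recorded Budget-Tracking).** *Assume (1). Then:*

1. *Under every $\pi\in\Pi_P$, we have $(s_t,\delta_t)\in\bar S_P$ for all $t$.*
2. *From any $(s,\delta)\in\bar S_P$ and any record, every $\pi\in\Pi_P$ has expected discounted cost at most $\delta$.*
3. *Every $\pi\in\Pi_P$ satisfies $J_C(\pi)\le\delta_{\rm init}$.*
4. *For every reward $r:S\times A\to[0,1]$,*
$$\mathrm{OPT}-\max_{\pi\in\Pi_P}J_R(\pi)\le2310\,\min\{\tau\sqrt n,\sqrt{\tau H}\}.$$

The proof is in Appendices A.1–A.3. We have not optimized the constant. Only countably many augmented states are reachable, so a pure policy of the augmented MDP attains the maximum.

**Instantiation.** The update needs neither $r$ nor $\tau$. It stores at most one action per state and solves a minimum-cost MDP when the record changes.

The budget-adaptive MDPs of Brahmanage and Kumar carry only a real budget, with initialization $f(s_0,\delta_{\rm init})$ and update $g(s,a,s',\delta)$. Storing the record explicitly is the natural implementation, but the theorem also holds within that class.

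**Corollary 3.5.** *For every feasible finite CMDP, there are reward-independent functions $f,g$ of this form for which all four properties hold on the state space $S\times\mathbb R^+$.*

The proof is in Appendix A.4.

## 4 Limits of Reward-Independent Masking

**Definition 4.1 (Safe Mask).** At each time $t$, a *mask* observes $s_t$ and the entire past. It then draws a message from a countable set. The agent sees the message, which specifies a nonempty set of allowed actions. The mask may depend on every part of the CMDP except the reward. It is *safe* if every compliant policy has $J_C\le\delta_{\rm init}$.

Soft and recorded budget-tracking both define safe masks.

**Theorem 4.2 (Matching Lower Bound).** *Let $n\ge5$, $\gamma\in(0,1)$ and $1\le\tau_0\le H$. There is a feasible model with at most $n$ states, two actions and $\tau\le\tau_0$ with the following property. For every safe mask, there is a reward with values in $\{0,1\}$ for which every compliant policy satisfies*
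$$\mathrm{OPT}-J_R(\pi)\ge2\cdot10^{-5}\min\{\tau_0\sqrt n,\sqrt{\tau_0H}\}.$$

The proof is in Appendix A.5.

## 5 Conclusion

The minimax loss of enforcing an expected-cost constraint by a reward-independent action mask is
$$\Theta\big(\min\{\tau\sqrt n,\sqrt{\tau H}\}\big).$$
The existing budget-conditioned action sets attain this rate once the budget update takes past actions into account. Our results concern finite CMDPs with one constraint and exact cost values. We do not address several constraints, or learning $V_\sigma$ from offline data.

## References

- Altman, E. 1999. *Constrained Markov Decision Processes.* Chapman & Hall/CRC.
- Arlotto, A.; Gurvich, I. 2019. Uniformly bounded regret in the multi-secretary problem. *Stochastic Systems.* arXiv:1710.07719.
- Beutler, F.; Ross, K. 1985. Optimal policies for controlled Markov chains with a constraint. *J. Math. Anal. Appl.* 112.
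- Boutilier, C.; Lu, T. 2016. Budget allocation using weakly coupled, constrained Markov decision processes. *UAI.*
- Brahmanage, J.; Kumar, A. 2026. Beyond hard constraints: Budget-conditioned reachability for safe offline reinforcement learning. arXiv:2603.22292.
- Burkholder, D. 1973. Distribution function inequalities for martingales. *Ann. Probab.* 1.
- Carrara, N.; et al. 2019. Budgeted reinforcement learning in continuous state space. *NeurIPS.*
- Hamel-De le Court, E.; Belardinelli, F.; Goodall, A. 2025. Probabilistic shielding for safe reinforcement learning. arXiv:2503.07671.
- Hamel-De le Court, E.; Ohlmann, G.; Belardinelli, F. 2025. ProSh: Probabilistic shielding for model-free reinforcement learning. arXiv:2510.15720.
- Heck, L.; Macák, F.; Andriushchenko, R.; Češka, M.; Junges, S. 2026. Shields to guarantee probabilistic safety in MDPs. arXiv:2605.10888.
- Puterman, M. 1994. *Markov Decision Processes.* Wiley.
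- Szarek, S. 1976. On the best constants in the Khinchin inequality. *Studia Math.* 58.

## Appendix A: Theoretical Results

Throughout, put
$$k=\min\{n,H/\tau\}\ge1,\qquad w=33\tau,\qquad\kappa=5w\sqrt k.$$

### A.1 Safety: Properties 1–3

If $a\in A_P(s,\delta)$, then $Q_{\sigma'}(s,a)\le\delta$ in both branches of (5). Hence
$$\delta'\ge V_{\sigma'}(s')\ge V_C^*(s')\ge0.$$
By (1) and (2), $\delta_0\ge V_C^*(s_0)$. This proves Property 1.

The record $\sigma'$ does not depend on $s'$, so (5) gives $c(s,a)+\gamma\mathbb E_{s'}\delta'=\delta$. Iterating from any feasible start,
$$\mathbb E\sum_{u<t}\gamma^uc(s_u,a_u)=\delta-\gamma^t\mathbb E\delta_t\le\delta.\tag{6}$$
Monotone convergence gives Property 2. Since $\mathbb E\delta_0=\delta_{\rm init}$, Property 3 follows. $\square$

### A.2 Two Lemmas

The first lemma is what removes the cost scale and the Slater margin from the bound.

**Lemma A.1 (Span).** *Let $\sigma$ be a record and $\lambda>0$. Let $L$ be the optimal value for the reward $r-\lambda c$ among policies obeying $\sigma$. Then $U=L+\lambda V_\sigma$ satisfies $0\le U\le H$ and $\operatorname{sp}(U)\le32\tau$.*

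*Proof.* Choose pure policies $\pi_0,\pi_1\supseteq\sigma$ attaining $V_\sigma$ and $L$, respectively. Then $V_R^{\pi_0}\le U\le V_R^{\pi_1}$, which gives the range.

Adding the Bellman relations for $L$ and $\lambda V_\sigma$ along each of these policies gives
$$\gamma P_{\pi_0}U\le U\le1+\gamma P_{\pi_1}U.$$
Since $0\le U\le H$, it follows that $P_{\pi_0}U\le U+1$ and $P_{\pi_1}U\ge U-1$.

Let $u=\operatorname{sp}(U)\le H$. We may assume $u\ge8$. Put $v=(U-\min U)/u$ and $\Gamma=\{v>1/2\}$. Let $P$ be the matrix of the pure policy that uses $\pi_1$ on $\Gamma$ and $\pi_0$ elsewhere.

Checking separately on $\Gamma$ and its complement, the functions
$$\psi_0=\min\{2v,1\},\qquad\psi_1=\min\{2(1-v),1\}$$
both satisfy $P\psi_i\le\psi_i+2/u$. Also $\psi_0\ge\mathbf 1_\Gamma$ and $\psi_1\ge1-\mathbf 1_\Gamma$. For a minimizer $x$ and a maximizer $y$ of $U$, we obtain
$$P^t\mathbf 1_\Gamma(x)\le2t/u,\qquad P^t\mathbf 1_\Gamma(y)\ge1-2t/u.$$

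Set $\beta=1-8/u\in[0,\gamma]$ and $\phi=\sum_t\beta^tP^t\mathbf 1_\Gamma$. Then
$$\operatorname{sp}(\phi)\ge\sum_t\beta^t(1-4t/u)\ge u/8-u/16=u/16.$$
On the other hand, $(I-\gamma P)\phi=\mathbf 1_\Gamma-(\gamma-\beta)P\phi$ takes values in $[-1,1]$. By (4), $\operatorname{sp}(\phi)\le2\tau$. Thus $u\le32\tau$. $\square$

The second lemma controls the margin of an agent following a pure policy.

**Lemma A.2 (Margin).** *Let $\pi$ be pure, and start at $(s,\delta,\sigma)$ with $\delta\ge V_C^\pi(s)+\kappa$. Suppose that:*

- *at most one entry of $\sigma$ disagrees with $\pi$;*
- *every record $\sigma'$ obtained from $\sigma$ by writing the actions of $\pi$ at zero or more states satisfies $0\le V_C^\pi-V_{\sigma'}\le H$ and $\operatorname{sp}(V_C^\pi-V_{\sigma'})\le w$.*

*Follow $\pi$ until the first time $\nu$ at which*
$$Y_t=\gamma^t\big(\delta_t-V_C^\pi(s_t)\big)$$
*is below $w$. Then every action before $\nu$ is admissible and is written to the record. The process $Y_{t\wedge\nu}$ is a nonnegative martingale whose increments have absolute value at most $w$. Moreover, $\Pr(\nu<\infty)\le1/4$.*

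*Proof.* Run the chain of $\pi$ forever, ignoring the mask. Define $\sigma_0=\sigma$, $\sigma_{t+1}=\sigma_t[s_t\mapsto\pi(s_t)]$ and $D_t=V_C^\pi-V_{\sigma_t}$. Let $\mathbb E_t$ denote expectation given $s_0,\dots,s_t$. The function $D_{t+1}$ is known at time $t$. Since $\sigma_{t+1}(s_t)=\pi(s_t)$,
$$D_{t+1}(s_t)=\gamma\,\mathbb E_tD_{t+1}(s_{t+1}).\tag{7}$$

Define a martingale by $\tilde Y_0=Y_0$ and
$$\tilde Y_{t+1}-\tilde Y_t=\gamma^tD_{t+1}(s_t)-\gamma^{t+1}D_{t+1}(s_{t+1}).$$
By (7) and the span hypothesis, its increments have absolute value at most $w$.

Suppose the actual record is $\sigma_t$ and $Y_t=\tilde Y_t\ge0$. Then
$$Q_C^*(s_t,\pi(s_t))\le V_{\sigma_{t+1}}(s_t)\le V_C^\pi(s_t)\le\delta_t.$$
So the action is admissible, the next record is $\sigma_{t+1}$, and (5) gives $Y_{t+1}=\tilde Y_{t+1}$. By induction, $Y=\tilde Y\ge0$ up to and including time $\nu$.

It remains to bound $\mathcal V=\sum_t\mathbb E(\tilde Y_{t+1}-\tilde Y_t)^2$. Put
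$$e_t=D_t(s_t)-\min D_t,\qquad e_t'=D_{t+1}(s_t)-\min D_{t+1}.$$
Both lie in $[0,w]$. Since $D_{t+1}\ge0$, equation (7) gives $\mathbb E_te_{t+1}\ge e_t'$. The conditional variance of $D_{t+1}(s_{t+1})$ is therefore at most $\mathbb E_te_{t+1}^2-e_t'^2$. Using $\gamma^{2t+2}\le\gamma^{t+1}$ and summing by parts,
$$\mathcal V\le\sum_t\gamma^{t+1}\mathbb E[e_{t+1}^2-e_t'^2]\le w^2+\sum_t\gamma^{t+1}\mathbb E[e_t^2-e_t'^2].\tag{8}$$

*Bound in terms of $n$.* The difference $e_t^2-e_t'^2$ is at most $w^2$, and it vanishes unless the record changes. There are at most $n$ changes, so $\mathcal V\le(n+1)w^2$.

*Bound in terms of $H$.* Let $j_t=D_t(s_t)-D_{t+1}(s_t)$. By (7), the sum $\sum_t\gamma^t\mathbb Ej_t$ telescopes to $D_0(s)\le H$.

At all steps but at most one, $\sigma_{t+1}\supseteq\sigma_t$, so $D_{t+1}\le D_t$. At these steps $j_t\ge0$ and $e_t-e_t'\le j_t$, whence $e_t^2-e_t'^2\le2wj_t$. At the exceptional step, $j_t\ge-H$ gives
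$$e_t^2-e_t'^2\le2wj_t+w^2+2wH.$$
Thus (8) yields $\mathcal V\le2w^2+4wH\le3w^2H/\tau$.

Together, the two bounds give $\mathcal V\le3w^2k$. Since $\kappa-w\ge4w\sqrt k$, Kolmogorov's maximal inequality for martingales gives $\Pr(\nu<\infty)\le3/16$. $\square$

### A.3 Return: Property 4

The idea is to keep a reserve that runs out with probability at most $1/4$. If it does run out, the agent plans again among the policies obeying the current record. We express this as a recursion for the worst loss.

Let $W(s,\delta,\sigma)\in[0,H]$ be the best admissible return from $(s,\delta,\sigma)$. Let $\mathrm{OPT}_\sigma(\mu,d)$ be the best return from initial law $\mu$ among policies that obey $\sigma$ and have expected cost at most $d$. For $z\ge0$, define
$$\operatorname{gap}(\mu,z,\sigma)=\mathrm{OPT}_\sigma(\mu,\mu V_\sigma+z)-\mathbb E_{s\sim\mu}W(s,V_\sigma(s)+z,\sigma).$$
Let $\ell\in[0,H]$ be the supremum of its positive part over all $(\mu,z,\sigma)$.

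The loss in Property 4 is $\operatorname{gap}(\mu_0,\delta_{\rm init}-\mu_0V_C^*,\emptyset)$, so it suffices to bound $\ell$. Taking $\mu$ to be a point mass shows that, for pure $\pi$,
$$\sigma\subseteq\pi,\ \ \delta\ge V_C^\pi(s)\quad\Longrightarrow\quad W(s,\delta,\sigma)\ge V_R^\pi(s)-\ell.\tag{9}$$

Fix $(\mu,z,\bar\sigma)$ and put $d=\mu V_{\bar\sigma}+z$. We will prove
$$\operatorname{gap}(\mu,z,\bar\sigma)\le7\kappa+\ell/2.\tag{10}$$
Taking the supremum then gives $\ell\le14\kappa=2310\,\tau\sqrt k$, as required.

Let $L_\lambda$ be the optimal value for $r-\lambda c$ among policies obeying $\bar\sigma$. Call a pure policy extending $\bar\sigma$ *$\lambda$-optimal* if it attains $L_\lambda$ at every state. Weak duality gives, for every $\lambda>0$,
$$\mathrm{OPT}_{\bar\sigma}(\mu,d)\le\mu L_\lambda+\lambda d.\tag{11}$$

**1. The case $z=0$.** There are finitely many pure policies, so some $\pi$ is $\lambda$-optimal for arbitrarily large $\lambda$. Then $V_C^\pi=V_{\bar\sigma}$, and (11) bounds the optimum by $\mu V_R^\pi$.

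Every record between $\bar\sigma$ and $\pi$ has cost value $V_C^\pi$. Following $\pi$ therefore keeps $\delta_t=V_C^\pi(s_t)$ and is always admissible. The gap is at most zero. From now on, let $z>0$.

**2. Choosing a multiplier and two policies.** We combine a logarithmic barrier with the classical use of two adjacent Lagrangian-optimal policies (Beutler and Ross 1985). The continuous function
$$F(\lambda)=\mu L_\lambda+\lambda d-2\kappa\log\lambda$$
is at least $\lambda z-2\kappa\log\lambda$. It therefore has a minimizer $\lambda\in(0,\infty)$.

Choose a pure policy $\pi$ that is optimal along a sequence of multipliers decreasing to $\lambda$. Choose $\pi'$ likewise along an increasing sequence. Both are $\lambda$-optimal by continuity. The one-sided difference quotients of $F$ give
$$\mu V_C^{\pi}\le d-2\kappa/\lambda\le\mu V_C^{\pi'}.$$

If the right inequality is an equality, put $\pi^-=\pi^+=\pi'$. Otherwise, change $\pi$ into $\pi'$ one state at a time. Every intermediate policy is greedy for $L_\lambda$, hence $\lambda$-optimal. Let $\pi^+$ be the first whose expected cost exceeds $d-2\kappa/\lambda$, and let $\pi^-$ be its predecessor.

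Write $V_R^\pm$ and $V_C^\pm$ for their values. The difference $V_C^+-V_C^-$ is $(I-\gamma P_{\pi^+})^{-1}$ applied to a vector with at most one nonzero entry. It therefore has one sign, and by our choice it is nonnegative.

Multiplying all costs and budgets by $\lambda$ preserves admissibility, records, returns and $\ell$. We may thus assume $\lambda=1$. With $L=L_1$, we have
$$V_R^\pm-V_C^\pm=L,\qquad\mu V_C^-\le d-2\kappa\le\mu V_C^+.\tag{12}$$
The function $G=V_C^+-V_C^-=V_R^+-V_R^-$ satisfies $0\le G\le H$ and $\operatorname{sp}(G)\le2\tau$.

Let $\sigma\supseteq\bar\sigma$ be contained in $\pi^-$ or in $\pi^+$. The optimal value for $r-c$ under $\sigma$ is still $L$. Since $V_C^\pm-V_\sigma=V_R^\pm-(L+V_\sigma)$, Lemma A.1 gives, for both signs,
$$V_C^\pm-V_\sigma\le H,\qquad\operatorname{sp}(V_C^\pm-V_\sigma)\le w.\tag{13}$$
Also $V_\sigma\le V_C^+$ in either case, and $V_\sigma\le V_C^-$ if $\sigma\subseteq\pi^-$.

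Define
$$\mathcal X=\{(s,\delta,\sigma):\bar\sigma\subseteq\sigma\subseteq\pi^-,\ \delta\ge V_C^-(s)\}.$$
Writing actions of $\pi^+$ into such a record leaves it contained in $\pi^-$ or in $\pi^+$, and it still extends $\bar\sigma$. Hence, from a point of $\mathcal X$, Lemma A.2 applies to either policy whenever that policy has margin at least $\kappa$.

Finally, put
$$B(s,\delta)=L(s)+\min\{\delta,V_C^+(s)\},\qquad\ell'=\max\Big\{\ell,\ \sup_{\mathcal X}(B-W)\Big\}.$$
Since $B\le V_R^+$, we have $\ell'\le H$.

**3. When $\pi^+$ has a reserve.** Let $(s,\delta,\sigma)\in\mathcal X$ with $\delta\ge V_C^+(s)+\kappa$. Follow $\pi^+$ until the time $\nu$ of Lemma A.2, and then play optimally.

If $\nu<\infty$, then $\delta_\nu\ge V_C^+(s_\nu)$. If $\sigma_\nu\subseteq\pi^+$, inequality (9) applies. Otherwise the augmented state lies in $\mathcal X$, and $B(s_\nu,\delta_\nu)=V_R^+(s_\nu)$. In both cases the continuation value is at least $V_R^+(s_\nu)-\ell'$. Therefore
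$$W(s,\delta,\sigma)\ge V_R^+(s)-\ell'/4.\tag{14}$$

**4. When $\pi^-$ has a reserve.** We claim that, on $\mathcal X$,
$$\delta\ge V_C^-(s)+\kappa\quad\Longrightarrow\quad B(s,\delta)-W(s,\delta,\sigma)\le2\kappa+\ell'/2.\tag{15}$$
By (14), we may assume $\delta<V_C^+(s)+\kappa$.

Follow $\pi^-$, with margin $Y_t$ as in Lemma A.2. The margin of $\pi^+$ is $Y_t^+=Y_t-\gamma^tG(s_t)$. Stop at the first time $\eta$ at which $Y_t<w$ or $Y_t^+\ge\kappa$, and then play optimally. Write $W_\eta$ for the continuation value.

Each increment of $Y^+$ is at most
$$w+\operatorname{sp}(G)+(1-\gamma)\max G\le w+2\tau+1\le\kappa.$$
Since $Y_0^+<\kappa$, we have $Y_t^+\le2\kappa$ for all $t\le\eta$.

Put
$$\Phi_t=\gamma^tV_R^-(s_t)+Y_t=\gamma^tV_R^+(s_t)+Y_t^+.$$
Optional stopping at the bounded time $t\wedge\eta$ gives
$$L(s)+\delta=\Phi_0=\mathbb E\Big[\sum_{u<t\wedge\eta}\gamma^ur(s_u,a_u)+\Phi_{t\wedge\eta}\Big].$$
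There are three cases.

- If $\eta\le t$ and $Y_\eta<w$, then (9) gives $\Phi_\eta\le\gamma^\eta W_\eta+\ell+w$. This case has probability at most $1/4$.
- If $\eta\le t$ and $Y_\eta^+\ge\kappa$, then $\delta_\eta\ge V_C^+(s_\eta)+\kappa$. So (14) gives $\Phi_\eta\le\gamma^\eta W_\eta+\ell'/4+2\kappa$.
- If $\eta>t$, then $\Phi_t\le\gamma^tH+\kappa$.

The strategy is admissible and rewards are nonnegative. Hence
$$L(s)+\delta\le W(s,\delta,\sigma)+2\kappa+\ell/4+\ell'/4+\gamma^tH.$$
Letting $t\to\infty$ and using $B\le L+\delta$ proves (15).

**5. Closing the recursion.** At the remaining points of $\mathcal X$, we have $\delta<V_C^-(s)+\kappa$. There $B\le V_R^-+\kappa$, and (9) gives $B-W\le\ell+\kappa$. Together with (15),
$$\ell'\le\max\{\ell+\kappa,\ 2\kappa+\ell'/2\},\qquad\text{so}\qquad\ell'\le\ell+4\kappa.$$

Consider the starting budgets $\delta(s)=V_{\bar\sigma}(s)+z$. By (13), $\delta(s)-V_C^\pm(s)$ is within $w$ of its $\mu$-mean $d-\mu V_C^\pm$. By (12) and $w\le\kappa$,
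$$V_C^-(s)+\kappa\le\delta(s)\le V_C^+(s)+3\kappa.$$
Thus (15) applies at every starting state, and $L(s)+\delta(s)\le B(s,\delta(s))+3\kappa$. Averaging over $\mu$ and using (11),
$$\operatorname{gap}(\mu,z,\bar\sigma)\le5\kappa+\ell'/2\le7\kappa+\ell/2.$$
This proves (10) and completes the proof of Theorem 3.4. $\square$

### A.4 A Scalar Budget: Corollary 3.5

Only countably many triples $(s,\delta,\sigma)$ are reachable under admissible actions. For each, $A_P(s,\cdot)$ is constant on some interval $[\delta,\delta+\epsilon)$. We can therefore assign these triples distinct codes $\tilde\delta\ge\delta$ with $A_P(s,\tilde\delta)=A_P(s,\delta)$.

Let $f$ return the code of the initial triple. At a coded pair $(s,\tilde\delta)$, let $g$ decode, apply (5), and encode the result. At other pairs, let $g$ be (3). Its values for inadmissible actions and impossible transitions are immaterial.

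From the initial distribution, this process has the same admissible actions, rewards and costs as recorded budget-tracking. Properties 1, 3 and 4 follow. From a coded pair, the expected cost is at most $\delta\le\tilde\delta$. From any other feasible pair, apply the telescoping identity in (6) up to the first visit to a coded pair, and then use that bound. This gives Property 2. $\square$

### A.5 The Lower Bound: Theorem 4.2

We use the weak-type square-function inequality (Burkholder 1973). If $M_t=\sum_{u\le t}\Delta_u$ is a martingale, then for every $x>0$,
$$x\Pr\Big(\sum_u\Delta_u^2>x^2\Big)\le3\sup_t\mathbb E|M_t|.\tag{16}$$

**1. The model.** Let $N=\lfloor(n-1)/4\rfloor\ge n/8$ and $p=1/\tau_0$. For each $j\in\{\pm1,\dots,\pm N\}$ there is an *offer* state $o_j$ and a *busy* state $b_j$. There is also one idle state. The actions are $0$ and $1$.

The process starts at a uniform offer. At every step, with probability $p$ and independently of everything else, it resets to a uniform offer. Otherwise, $o_j$ moves to $b_j$ under action $1$ and to the idle state under action $0$, while all other states stay fixed.

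Action $0$ is free. Action $1$ costs $1$ at offers and $16H$ elsewhere. The probability of being at an offer is $q_0=1$ at time zero and $q_t=p$ afterwards. Set
$$\delta_{\rm init}=\tfrac12\sum_t\gamma^tq_t\le H.$$
Let $\rho=1/(1-\gamma(1-p))$. Coupling the resets gives $\tau\le\rho\le\tau_0$. Since $\tau_0\le H$, we also have $\rho\ge\tau_0/2$.

**2. The rewards.** Draw independent fair bits $\theta_1,\dots,\theta_N$, and put $\theta_{-j}=1-\theta_j$. Let $r(o_j,1)=r(b_j,\cdot)=\theta_j$, with all other rewards zero.

Let $x_t=\theta_j$ if $s_t=o_j$, and let $x_t=0$ away from offers. For each $\theta$, a policy has return $\rho\,\mathbb E\sum_t\gamma^tx_ta_t$. The policy $a_t=x_t$ has cost exactly $\delta_{\rm init}$ and is optimal.

Fix a safe mask, and for each $\theta$ choose a best compliant policy. Its loss, averaged over $\theta$, is $\rho\,\mathbb E\Lambda$, where
$$\Lambda=\sum_t\gamma^tx_t(1-a_t).$$
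Let $X=\sum_t\gamma^tx_t$, and let $C$ be the realized discounted cost. Then $\Lambda\ge\max\{X-C,0\}$.

**3. Safety yields a martingale.** Let $h_t$ be the history of states, messages and actions just before $a_t$. Let $K(h_t)$ be the supremum of the expected total cost $C$, including past costs, over compliant continuations from $h_t$. This function is bounded and does not depend on $\theta$.

Safety and dynamic programming give
$$\mathbb EK(h_0)\le\delta_{\rm init},\qquad\mathbb E[K(h_t)\mid h_{t-1},a_{t-1}]\le K(h_{t-1}).$$
Put $\xi_0=K(h_0)-\mathbb EK(h_0)$ and $\xi_t=K(h_t)-\mathbb E[K(h_t)\mid h_{t-1},a_{t-1}]$. Each $\xi_t$ is a function of $h_t$, and
$$K(h_t)\le\delta_{\rm init}+\sum_{u\le t}\xi_u.$$

Neither the transitions nor the mask uses $\theta$. Hence
$$\Delta_t=\gamma^t(x_t-q_t/2)-\xi_t$$
are the increments of a mean-zero martingale $M_t$ for the filtration $\mathcal F_t$ generated by $(\theta,h_t)$. We have $\mathbb E[C\mid\mathcal F_t]\le K(h_t)$ and
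$$\mathbb E[X\mid\mathcal F_t]=\delta_{\rm init}+\sum_{u\le t}\gamma^u(x_u-q_u/2).$$
So $\mathbb E[\Lambda\mid\mathcal F_t]\ge\max\{M_t,0\}$, and therefore
$$\mathbb E\Lambda\ge\tfrac12\sup_t\mathbb E|M_t|.\tag{17}$$

Define the guess $\hat x_t=\mathbf 1\{q_t/2+\gamma^{-t}\xi_t\ge1/2\}$, which depends only on $h_t$. If $\hat x_t\ne x_t$, then $|\Delta_t|\ge\gamma^t/2$.

**4. Early guesses are often wrong.** Let $0=t_0<t_1<\cdots$ be the offer times, with indices $j_0,j_1,\dots$. Put
$$m=\big\lceil\min\{N,H/\tau_0\}/16\big\rceil,$$
and fix $0\le i<m$.

Let $O$ consist of all reset times, all random coins of the mask, the indices $j_0,\dots,j_{i-1}$, and the $i$ actions taken at those offers. The components other than the actions are jointly independent of $\theta$. Since the bits of $\theta$ are independent, mutual information satisfies
$$\sum_{j=1}^NI(\theta_j;O)\le I(\theta;O)\le i\log2.$$
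The index $j_i$ is uniform and independent of $(\theta,O)$. By Pinsker's and Jensen's inequalities, any guess of $\theta_{j_i}$ from $(O,j_i)$ is wrong with probability at least
$$\frac12-\sqrt{\frac{i\log2}{2N}}\ge\frac14.$$

Let $\mathcal E_i$ be the event that an action costing $16H$ is played before $t_i$. Outside $\mathcal E_i$, all earlier actions away from offers are $0$. There $h_{t_i}$, and hence $\hat x_{t_i}$, agrees with a fixed function of $(O,j_i)$. Moreover,
$$\mathbb E[\gamma^{2t_i}\mathbf 1_{\mathcal E_i}]\le\frac{\mathbb EC}{16H}\le\frac1{16},\qquad\mathbb E[1-\gamma^{2t_i}]\le\frac{2i\tau_0}H\le\frac18.$$
It follows that
$$\mathbb E\big[\gamma^{2t_i}\mathbf 1\{\hat x_{t_i}\ne x_{t_i}\}\big]\ge\frac14-\frac18-\frac1{16}=\frac1{16}.$$

**5. Conclusion.** The variable
$$\Sigma=\sum_{i<m}\gamma^{2t_i}\mathbf 1\{\hat x_{t_i}\ne x_{t_i}\}$$
lies in $[0,m]$ and has mean at least $m/16$. So $\Pr(\Sigma>m/32)\ge1/32$.

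Since $\sum_t\Delta_t^2\ge\Sigma/4$, inequalities (16) and (17) give $\mathbb E\Lambda\ge\sqrt{m/128}/192$. Finally, $m\ge\min\{n,H/\tau_0\}/128$ and $\rho\ge\tau_0/2$. The average loss is therefore at least
$$\frac{\tau_0\sqrt{\min\{n,H/\tau_0\}}}{49152}.$$
Some $\theta$ has at least this loss, which proves the theorem. $\square$
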